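\documentclass[12pt]{article}

\usepackage{lmodern}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage[title]{appendix}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\vecop}{\operatorname{vec}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\tsp}{\mathsf{T}}
\newcommand{\R}[1]{\mathbb{R}^{#1}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Exact Sample Size Thresholds for Maximum Likelihood with Separable Correlation Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many observations are needed for maximum likelihood in a regression with $r\times c$ response matrices, a separable correlation matrix, and unrestricted variances. Let $m$ be the sample size minus the number of predictors. The likelihood is almost surely bounded if and only if $m\ge\max(r,c)$. The same condition is necessary and sufficient for almost sure existence of a maximizer, with two exceptions: the threshold is $r+2$ when $r=c$, and $5$ when $\{r,c\}=\{2,4\}$. The existence threshold is also the exact threshold for block-coordinate ascent to converge, almost surely, to a stationary point from every starting value. When $m\ge r+c$, the maximizer is almost surely unique, all stationary points are nondegenerate, and the convergence is linear. Previously, the algorithm was known only to be well defined and monotone, and existence was known only for $m>rc$.
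\end{abstract}

\noindent\textbf{Keywords:} coordinate ascent, Kronecker product, Latin rectangle, matrix scaling, maximum likelihood threshold, separability

\section{Introduction}
Matrix-valued data, such as measurements at $r$ locations in $c$ seasons, often come with far fewer than $rc$ replicates. A common way to estimate their covariance matrix $\Sigma$ is to assume it is separable, $\Sigma=\Sigma_2\otimes\Sigma_1$. That assumption forces every variance to be the product of a row effect and a column effect. The separable correlation model drops this restriction and assumes only
\begin{equation}\label{eq:model}
 \Sigma=D(C_2\otimes C_1)D,
\end{equation}
with $C_1\in\R{r\times r}$ and $C_2\in\R{c\times c}$ positive definite correlation matrices and $D$ any positive diagonal matrix. Since the model is meant for small samples, it matters how small a sample can be.

For separable covariance this is well understood. The log-likelihood is geodesically concave \citep{wiesel}, and work by \citet{soloveychik}, \citet{drton}, and \citet{amendola} led to the exact thresholds of \citet{derksen} for boundedness, existence, and uniqueness. Those thresholds are at most $r/c+c/r+1$. The theory uses that the model is the orbit of a group, a structure which is lost in \eqref{eq:model}.

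Less is known for separable correlation. \citet{hafner} give large-sample theory. The closest work is \citet{ekvall}, who proposes a fast block-coordinate ascent algorithm for a regression with $n$ observations and $p$ predictors. The main theorem there (Theorem 2.1) says that, if $n-p\ge\max(r,c)$, then almost surely the updates are well defined and feasible, and they increase the likelihood except at stationary points. It does not say that the likelihood is bounded or that the iterates converge. Existence of a maximizer is given for $n-p>rc$ (Proposition 2.2 there). Existence in smaller samples, uniqueness, and convergence are examined by simulation and left open.

This paper finds the exact thresholds for boundedness, for existence, and for convergence of the algorithm from arbitrary starting values. All three are between $\max(r,c)$ and $\max(r,c)+2$. The first two differ for square matrices. Thus almost sure boundedness does not imply almost sure existence, as it does for separable covariance \citep[Corollary 1.4]{derksen}. Uniqueness and a linear rate of convergence are proved for $n-p\ge r+c$, which is within a factor of two of the smallest possible sample size.

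\section{Likelihood-based inference}

\subsection{Maximum likelihood algorithm}
Let $Y_1,\dots,Y_n\in\R{r\times c}$ be the responses, where $r,c\ge2$, and suppose the nonrandom $n\times p$ design matrix, with rows $x_i^\tsp$, has rank $p<n$. Set
\[
 m=n-p,\qquad q=rc.
\]
The working model is that the $\vecop(Y_i)$ are independent and normal, with means $\mathcal B^\tsp x_i$ and covariance matrix \eqref{eq:model}. Let $E_i\in\R{r\times c}$ be the least squares residuals and $S_n=\sum_i\vecop(E_i)\vecop(E_i)^\tsp$. Maximizing over $\mathcal B$ and dropping a constant leaves
\[
 \ell_n(\theta)=-\frac n2\log|\Sigma|-\frac12\tr(\Sigma^{-1}S_n),\qquad \theta=(D,C_1,C_2)\in\Theta.
\]
The coordinates of $\theta$ are the standard deviations $d_{jk}$, one for each cell $(j,k)$, and the entries above the diagonals of $C_1$ and $C_2$. Thus $\Theta$ is an open subset of a Euclidean space, and $\theta$ is a smooth function of $\Sigma$. A stationary point is a $\theta\in\Theta$ with $\nabla\ell_n(\theta)=0$.

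Algorithm \ref{alg} is that of \citet{ekvall}, with an arbitrary starting value and no stopping rule. Lines 4 and 5 maximize over all positive definite $C_1$ and $C_2$, respectively.

\begin{algorithm}[ht]
\caption{Block-coordinate ascent with rescaling \citep{ekvall}}\label{alg}
\begin{algorithmic}[1]
\State \textit{Input:} $\theta^{(0)}=(D,C_1,C_2)\in\Theta$
\For{$\nu=1,2,\dots$}
\State Maximize $\ell_n$ over each $d_{jk}>0$ in turn; then set $\vecop(\check E_i)=D^{-1}\vecop(E_i)$
\State $C_1\leftarrow(nc)^{-1}\sum_i\check E_iC_2^{-1}\check E_i^\tsp$
\State $C_2\leftarrow(nr)^{-1}\sum_i\check E_i^\tsp C_1^{-1}\check E_i$
\State Scale $C_1$ and $C_2$ to unit diagonal, adjusting $D$ so that $\Sigma$ is unchanged
\State $\theta^{(\nu)}\leftarrow(D,C_1,C_2)$
\EndFor
\end{algorithmic}
\end{algorithm}

Define
\[
 m_*=\begin{cases} r+2,& r=c,\\ 5,&\{r,c\}=\{2,4\},\\ \max(r,c),&\text{otherwise,}\end{cases}
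\]
so that $\max(r,c)\le m_*\le r+c$. The main result follows; all proofs are in the Appendix. The working model need not be correct, and the null sets do not depend on the starting value.

\begin{thm}\label{thm:main}
If $(Y_1,\dots,Y_n)$ has a Lebesgue density, then the following hold almost surely.
\begin{enumerate}
\item[(i)] If $m\ge\max(r,c)$, then $\ell_n$ is bounded above. From every starting value, all updates in Algorithm \ref{alg} exist uniquely and $\ell_n(\theta^{(\nu)})$ increases to a finite limit.
\item[(ii)] If $m\ge m_*$, then $\{\theta\in\Theta:\ell_n(\theta)\ge a\}$ is compact for every real $a$, so $\ell_n$ has a maximizer. From every starting value, $\theta^{(\nu)}$ converges to a stationary point $\theta^{(\infty)}$.
\item[(iii)] If $m\ge r+c$, then $\ell_n$ has finitely many stationary points, its Hessian is nonsingular at each of them, and no two of them have the same likelihood. In particular, the maximizer is unique. For every starting value there are $C<\infty$ and $\varrho<1$ such that $\|\theta^{(\nu)}-\theta^{(\infty)}\|\le C\varrho^\nu$.
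\end{enumerate}
\end{thm}

\subsection{Existence and sharpness}
For fixed $D$, the problem is essentially one of separable covariance, for data that have been rescaled entry by entry. The results for that model cannot be applied directly, because their null sets depend on $D$ and the optimization selects $D$ using the data. What is needed is a statement for all $D$ at once, including limits where ratios of standard deviations diverge.

The proof obtains it in two steps. First, row and column factors of $D$ are moved into the Kronecker factors, which confines the remaining weights to a compact set. Second, one data set, built from a Latin rectangle, is shown to behave well for all of those weights simultaneously. An algebraic argument transfers this property to almost all data sets. The next theorem says that nothing is lost along the way.

\begin{thm}\label{thm:sharp}
Suppose $(Y_1,\dots,Y_n)$ has an everywhere positive Lebesgue density, as it does under the working model.
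\begin{enumerate}
\item[(i)] If $m<\max(r,c)$, then $\ell_n$ is unbounded above with positive probability.
\item[(ii)] If $m<m_*$, then, with positive probability, $\ell_n$ has no maximizer and there is a nonempty open set of starting values from which Algorithm \ref{alg} does not converge to a stationary point.
\end{enumerate}
\end{thm}

When $\max(r,c)\le m<m_*$, the supremum is finite but, for an open set of data, it is approached only as $C_1$ and $C_2$ both become singular.

\subsection{Uniqueness}
\citet{cox} shows that an optimizer is almost surely unique, under regularity conditions, if competing parameter values give different derivatives of the objective with respect to the data. Here that derivative is determined by the vectors $\Sigma^{-1}\vecop(E_i)$. They determine $\Sigma$ when $m\ge rc$, but in smaller samples they give $\Sigma^{-1}$ only on a subspace.

The proof of Theorem \ref{thm:main}(iii) uses second derivatives. When $m\ge r+c$, the first two derivatives of a stationary value with respect to the data determine
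\begin{equation}\label{eq:sigma}
 \sigma_{jk}(\theta)=d_{jk}^2/[C_1^{-1}]_{jj},
\end{equation}
the conditional variance of cell $(j,k)$ given all rows other than the $j$th. These quantities determine $D$ up to row factors, which reduces the question to one about separable covariance.

\section{Comparison with empirical thresholds}
Table \ref{tab} compares the results with the empirical existence thresholds $\hat n_1$ of \citet[Table 1]{ekvall}, each based on 50 simulated data sets. The empirical values refer to $n$ and the others to $m\le n$. In six of the nine settings $\hat n_1<m_*$, so at $n=\hat n_1$ the estimator fails to exist with positive probability. In four of them the likelihood is unbounded with positive probability. This does not conflict with the simulations: the failure probability may be small, and an ascent algorithm can converge to a local maximum when there is no global one.

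\begin{table}[ht]
\caption{Empirical thresholds for $n$ and proved thresholds for $m=n-p$.}\label{tab}
\centering
\begin{tabular}{l ccccccccc}
$r$ &2&2&2&2&3&3&5&5&5\\
$c$ &2&3&6&9&3&6&5&6&10\\ \hline
Empirical, $\hat n_1$ &4&3&6&8&4&5&5&5&7\\
Boundedness (exact) &2&3&6&9&3&6&5&6&10\\
Existence and convergence (exact) &4&3&6&9&5&6&7&6&10\\
Uniqueness (sufficient) &4&5&8&11&6&9&10&11&15
\end{tabular}
\end{table}

The dissolved oxygen example in the same paper has $n=21$, $r=16$, and $c=3$, well short of the earlier existence condition $n\ge49+p$. For those dimensions, the estimator exists almost surely if and only if $p\le5$, and it is almost surely unique if $p\le2$.

\section{Final remarks}
Two questions are not settled here. The first is whether the estimator is almost surely unique when $m_*\le m<r+c$. That range is empty for $r=c=2$, where the uniqueness threshold is therefore exactly $4$. The second is when the limit of Algorithm \ref{alg} is the global maximizer; Theorem \ref{thm:main} gives only a stationary point, so several starting values remain advisable.

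The parametric bootstrap proposed by \citet{ekvall} refits the model to thousands of simulated data sets, so even rare failures are relevant to it. When $m\ge m_*$, all of the separable correlation estimates it requires exist almost surely. When $m<m_*$, the probability that at least one does not exist tends to one as the number of bootstrap samples grows.

\begin{thebibliography}{99}
\bibitem[Absil et~al.(2005)]{absil} Absil, P.-A., Mahony, R., and Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM Journal on Optimization}, 16(2):531--547.
\bibitem[Am\'endola et~al.(2021)]{amendola} Am\'endola, C., Kohn, K., Reichenbach, P., and Seigal, A. (2021). Invariant theory and scaling algorithms for maximum likelihood estimation. \emph{SIAM Journal on Applied Algebra and Geometry}, 5(2):304--337.
\bibitem[Bochnak et~al.(1998)]{bochnak} Bochnak, J., Coste, M., and Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.
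\bibitem[Cox(2020)]{cox} Cox, G. (2020). Almost sure uniqueness of a global minimum without convexity. \emph{The Annals of Statistics}, 48(1):584--606.
\bibitem[Derksen and Makam(2021)]{derksen} Derksen, H. and Makam, V. (2021). Maximum likelihood estimation for matrix normal models via quiver representations. \emph{SIAM Journal on Applied Algebra and Geometry}, 5(2):338--365.
\bibitem[Drton et~al.(2021)]{drton} Drton, M., Kuriki, S., and Hoff, P. (2021). Existence and uniqueness of the Kronecker covariance MLE. \emph{The Annals of Statistics}, 49(5):2721--2754.
\bibitem[Ekvall(2018)]{ekvall} Ekvall, K.~O. (2018). Likelihood-based inference with separable correlation matrices. arXiv:1805.00318. First posted, with B.~R. Gray, as \emph{Separable correlation and maximum likelihood}; numbering refers to the revised version.
\bibitem[Gurvits(2004)]{gurvits} Gurvits, L. (2004). Classical complexity and quantum entanglement. \emph{Journal of Computer and System Sciences}, 69(3):448--484.
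\bibitem[Hafner et~al.(2020)]{hafner} Hafner, C.~M., Linton, O.~B., and Tang, H. (2020). Estimation of a multiplicative correlation structure in the large dimensional case. \emph{Journal of Econometrics}, 217(2):431--470.
\bibitem[Harris(1992)]{harris} Harris, J. (1992). \emph{Algebraic Geometry: A First Course}. Springer.
\bibitem[King(1994)]{king} King, A.~D. (1994). Moduli of representations of finite dimensional algebras. \emph{The Quarterly Journal of Mathematics}, 45(4):515--530.
\bibitem[Menon(1968)]{menon} Menon, M.~V. (1968). Matrix links, an extremization problem, and the reduction of a non-negative matrix to one with prescribed row and column sums. \emph{Canadian Journal of Mathematics}, 20:225--232.
\bibitem[Sinkhorn(1967)]{sinkhorn} Sinkhorn, R. (1967). Diagonal equivalence to matrices with prescribed row and column sums. \emph{The American Mathematical Monthly}, 74(4):402--405.
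\bibitem[Soloveychik and Trushin(2016)]{soloveychik} Soloveychik, I. and Trushin, D. (2016). Gaussian and robust Kronecker product covariance estimation: Existence and uniqueness. \emph{Journal of Multivariate Analysis}, 149:92--113.
\bibitem[Wiesel(2012)]{wiesel} Wiesel, A. (2012). Geodesic convexity and covariance estimation. \emph{IEEE Transactions on Signal Processing}, 60(12):6182--6189.
\end{thebibliography}

\begin{appendices}

\section{Proofs}

\subsection{Preliminaries}
Norms and inner products of matrices, and of tuples of matrices, are Frobenius. The elementwise product is $\circ$, the vector of ones is $\one$, the standard basis vectors are $e_j$, and $\Pi_U$ is the orthogonal projection onto $U$. Along a sequence, $a\lesssim b$ means $a\le Cb$ for a constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Four standard facts are used.
\begin{enumerate}
\item[(F1)] If two nonnegative matrices without zero rows or columns have the same support, then the rows and columns of the first can be multiplied by positive numbers so that it has the row and column sums of the second \citep{sinkhorn,menon}.
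\item[(F2)] Projections of complex constructible sets, that is, of finite Boolean combinations of algebraic sets, are constructible. A constructible subset of $\mathbb C^a$ is either dense in the Euclidean topology or contained in the zero set of a nonzero polynomial \citep[see][Lecture 3]{harris}.
\item[(F3)] Projections of real semialgebraic sets are semialgebraic, and every semialgebraic set is a finite union of connected smooth manifolds. If the projection to $\R a$ of a semialgebraic subset of $\R a\times\R b$ has positive measure, then the subset contains the graph of a smooth map on a nonempty open subset of $\R a$ \citep[see][Chapters 2 and 9]{bochnak}.
\item[(F4)] If $f$ is real analytic near $\theta_0$, there is a $\mu\in[1/2,1)$ such that $|f(\theta)-f(\theta_0)|^\mu\le C\|\nabla f(\theta)\|$ near $\theta_0$. This is {\L}ojasiewicz's inequality \citep[see][]{absil}.
\end{enumerate}

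Let the columns of $H\in\R{n\times m}$ be an orthonormal basis for the orthogonal complement of the column space of the design matrix, and put $Z_i=\sum_lH_{li}Y_l$. Then $S_n=\sum_{i=1}^m\vecop(Z_i)\vecop(Z_i)^\tsp$. The tuple $Z=(Z_1,\dots,Z_m)$ is a surjective linear function of the data. It therefore has a density, and under the assumption of Theorem \ref{thm:sharp} it falls in any nonempty open set with positive probability. Write $z_{jk}\in\R m$ for the vector of $(j,k)$ entries of $Z$, and $W\circ Z=(W\circ Z_1,\dots,W\circ Z_m)$.

Define the compact set
\[
 \cW=\Big\{W\in[0,\infty)^{r\times c}:\ \sum_kW_{jk}^2=c\text{ for all }j,\ \ \sum_jW_{jk}^2=r\text{ for all }k\Big\}.
\]
Its entrywise positive members form a manifold $\cW_+$ of dimension $(r-1)(c-1)$. The precision matrices in the model are the matrices
\[
 \Sigma^{-1}=\gamma\diag(\vecop W)(B\otimes A)\diag(\vecop W),
\]
where $\gamma>0$, $W$ is entrywise positive, and $A$ and $B$ are positive definite with determinant one. By (F1) it can always be arranged that $W\in\cW_+$. In these terms,
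\begin{equation}\label{eq:ll}
 \ell_n=\frac{nq}2\log\{\gamma g(W)\}-\frac\gamma2Q(W\circ Z;A,B),
\end{equation}
where $g(W)=\prod_{j,k}W_{jk}^{2/q}$ and $Q(X;A,B)=\sum_i\tr(AX_iBX_i^\tsp)$. Maximizing over $\gamma$ gives a constant minus $(nq/2)\log F$, where
\[
 F=Q(W\circ Z;A,B)/g(W).
\]
By the arithmetic--geometric mean inequality, $g\le1$ on $\cW$.

For a tuple $X$ and subspaces $U\subseteq\R r$ and $V\subseteq\R c$, let
\[
 \|X\|_{U,V}^2=\sum_i\|\Pi_UX_i\Pi_V\|^2,\qquad \ex(U,V)=c\dim U+r\dim V-rc.
\]
The pair $(U,V)$ is \emph{null} for $X$ if $\|X\|_{U,V}=0$. It is \emph{tight} if it is null, its excess $\ex(U,V)$ is zero, and $0<\dim U<r$. The tuple is \emph{semistable} if no null pair has positive excess, and \emph{stable} if it also has no tight pair. These are the notions of \citet{king}, with real subspaces; \citet{amendola} connect them to maximum likelihood. If $D_1$ and $D_2$ are positive diagonal matrices, then $(U,V)$ is null for $X$ if and only if $(D_1^{-1}U,D_2^{-1}V)$ is null for $(D_1X_iD_2)_i$. Hence scaling rows and columns preserves all of these properties.

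\subsection{Boundedness, existence, and convergence}
The first lemma is a version of \citet[Theorem 3.3]{drton} in which the data vary along the sequence.

\begin{lemma}\label{lem:limit}
Suppose $X^\nu\to X$ with $X$ semistable, and let $A^\nu$ and $B^\nu$ be positive definite with determinant one. Then $Q^\nu=Q(X^\nu;A^\nu,B^\nu)$ satisfies $\liminf Q^\nu>0$.

Suppose also that $Q^\nu$ is bounded. Let $\alpha_1\ge\dots\ge\alpha_r$ and $\beta_1\le\dots\le\beta_c$ be the eigenvalues of $A^\nu$ and $B^\nu$. Along a subsequence, corresponding orthonormal eigenvectors $u_j^\nu$ and $v_k^\nu$ have limits $u_j$ and $v_k$, and there are partitions $I_1,\dots,I_s$ of $\{1,\dots,r\}$ and $J_1,\dots,J_s$ of $\{1,\dots,c\}$ into consecutive blocks, with $|I_l|/r=|J_l|/c$, such that for $j\in I_l$ and $k\in J_{l'}$,
\[
 \alpha_j\beta_k\asymp1\ \text{ if }l=l',\qquad \alpha_j\beta_k\to\infty\ \text{ if }l<l'.
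\]
For each $l<s$, the spaces $U_l=\spn\{u_j:j\in I_1\cup\dots\cup I_l\}$ and $V_l=\spn\{v_k:k\in J_{l+1}\cup\dots\cup J_s\}$ form a tight pair for $X$. If $s=1$, then $\alpha_j\asymp1$ and $\beta_k\asymp1$ for all $j$ and $k$.
\end{lemma}

\begin{proof}
Let $\kappa(X)=\min\{\|X\|^2_{U,V}:\ex(U,V)>0\}$. Grassmannians are compact, so $\kappa(X^\nu)\to\kappa(X)>0$. Note that
\begin{equation}\label{eq:spectral}
 Q^\nu=\sum_{j,k}\alpha_j\beta_k\sum_i\{(u_j^\nu)^\tsp X_i^\nu v_k^\nu\}^2.
\end{equation}
Let $\pi_{jk}$ be the length of the intersection of the intervals $((j-1)/r,j/r)$ and $((k-1)/c,k/c)$, and write $j\sim k$ if $\pi_{jk}>0$. If $j\sim k$, the spans of $u_1^\nu,\dots,u_j^\nu$ and of $v_k^\nu,\dots,v_c^\nu$ have excess $cj-r(k-1)>0$, so
\[
 Q^\nu\ge\kappa(X^\nu)\alpha_j\beta_k.
\]
Also,
\begin{equation}\label{eq:avg}
 \sum_{j\sim k}\pi_{jk}\log(\alpha_j\beta_k)=r^{-1}\log|A^\nu|+c^{-1}\log|B^\nu|=0.
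\end{equation}
Thus $\alpha_j\beta_k\ge1$ for some $j\sim k$, which proves the first claim.

If $Q^\nu$ is bounded, the terms in \eqref{eq:avg} are bounded above, and hence also below. That is, $\alpha_j\beta_k\asymp1$ whenever $j\sim k$. Take a subsequence along which the eigenvectors converge and each $\alpha_j/\alpha_{j+1}$ converges in $[1,\infty]$. Cut $\{1,\dots,r\}$ into blocks $I_l$ where that limit is infinite. If $j\sim k$ and $j'\sim k$, then $\alpha_j\asymp\alpha_{j'}$, so $j$ and $j'$ are in the same block. The sets $J_l=\{k:j\sim k\text{ for some }j\in I_l\}$ therefore form a partition, and summing $\pi_{jk}$ over $I_l\times J_l$ gives $|I_l|/r=|J_l|/c$. The orders of the $\alpha_j\beta_k$ follow. The pair $(U_l,V_l)$ has excess zero, and it is null by \eqref{eq:spectral}. If $s=1$, the eigenvalues of each matrix have the same order and product one.
\end{proof}

Call $Z$ \emph{uniformly semistable} if $W\circ Z$ is semistable for every $W\in\cW$, including those with zero entries. A \emph{Latin rectangle} is a map $L$ from the cells to $\{1,\dots,m\}$ that repeats no value within a row or within a column.

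\begin{lemma}\label{lem:latin}
(a) Suppose every $z_{jk}$ is nonzero, and the positions $L(j,k)$ of their first nonzero entries form a Latin rectangle. Then $Z$ is uniformly semistable. (b) If $m\ge\max(r,c)$, then almost every $Z$ is uniformly semistable.
\end{lemma}

\begin{proof}
Use the same definitions of null pair and excess over $\mathbb C$. Let $\mathcal E$ be the set of complex tuples $Z$ for which there is a complex $W$, with the same support as some member of $\cW$, such that $W\circ Z$ has a complex null pair of positive excess. Real tuples outside $\mathcal E$ are uniformly semistable. There are finitely many supports and dimensions, and a null pair of given dimensions exists if and only if $M_1^\tsp(W\circ Z_i)M_2=0$, for all $i$, for some $M_1$ and $M_2$ of the corresponding sizes and of full column rank. So $\mathcal E$ is constructible by (F2).

For a Latin rectangle $L$, let $Z^L$ be the tuple with $z_{jk}=e_{L(j,k)}$. Suppose the matrix of moduli $(|W_{jk}|)$ is in $\cW$, and let $X=W\circ Z^L$. Each $X_i$ has at most one nonzero entry in any row or column, so $\sum_iX_iX_i^*=cI_r$ and $\sum_iX_i^*X_i=rI_c$. As is familiar from operator scaling \citep{gurvits}, this implies semistability. Specifically, $\|X\|^2_{U,V}+\|X\|^2_{U,V^\perp}=c\dim U$ and $\|X\|^2_{U,V^\perp}+\|X\|^2_{U^\perp,V^\perp}=r(c-\dim V)$, so
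\begin{equation}\label{eq:balance}
 \|X\|_{U,V}^2=\ex(U,V)+\|X\|_{U^\perp,V^\perp}^2.
\end{equation}
If the excess is positive, then it is at least one. Since $|W_{jk}|^2\le r$, it follows that $\|W\circ Z\|_{U,V}\ge1-\sqrt r\,\|Z-Z^L\|$ for every $Z$. By (F1), every $W$ in the definition of $\mathcal E$ can be scaled so that its moduli are in $\cW$. Thus $\mathcal E$ does not meet the open ball of radius $r^{-1/2}$ about $Z^L$.

For (b), addition modulo $m$ gives a Latin rectangle. So $\mathcal E$ is not dense, and by (F2) it lies in the zero set of a nonzero polynomial. The real points of that set have measure zero.

For (a), membership in $\mathcal E$ is unaffected by multiplying any $Z_i$, or any $z_{jk}$, by a nonzero number. Multiply each $Z_i$ by $\varepsilon^i$ and then divide each $z_{jk}$ by its first nonzero entry. The result tends to $Z^L$ as $\varepsilon\to0$, so $Z\notin\mathcal E$.
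\end{proof}

\begin{lemma}\label{lem:stable}
If $m\ge m_*$, then for almost every $Z$, the tuple $W\circ Z$ is stable for all entrywise positive $W$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:latin} and (F1), it suffices to exclude tight pairs for $W\in\cW_+$. By symmetry assume $r\le c$. A tight pair has dimensions $a\in\{1,\dots,r-1\}$ and $b=c(r-a)/r$. If $c=r+1$, then $b$ is not an integer and there is nothing to prove.

Otherwise, since $ab\ge c(r-1)/r$, the triples $(W,U,V)$ form a manifold of dimension
\[
 (r-1)(c-1)+a(r-a)+b(c-b)\le ab\Big\{\frac{r(c-1)}c+\frac rc+\frac cr\Big\}=ab\Big(r+\frac cr\Big).
\]
For each triple, the $Z$ for which $(U,V)$ is null for $W\circ Z$ form a linear space of codimension $mab$. These spaces form a vector bundle, whose dimension is less than $mq$ if $m>r+c/r$. Its image in $\R{mq}$ then has measure zero.

It remains to check $m_*>r+c/r$. This is immediate for $r=c$ and for $(r,c)=(2,4)$. In the other cases it reads $c(r-1)>r^2$, which holds if $r\ge3$ and $c\ge r+2$, and if $r=2$ and $c\ge5$.
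\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i) and (ii)]
\textit{Part (i).} Almost surely, $Z$ is uniformly semistable and every $z_{jk}\neq0$. By compactness of $\cW$ and Lemma \ref{lem:limit}, there is a $\kappa_0>0$ with $Q(W\circ Z;A,B)\ge\kappa_0$ for all $W\in\cW$ and all positive definite $A$ and $B$ of determinant one. Thus $F\ge\kappa_0$, and $\ell_n$ is bounded above.

To study the updates, use the coordinates $\omega=(W,A,B)$, where $W_{jk}=1/d_{jk}$, $A=C_1^{-1}$, and $B=C_2^{-1}$. Let $\omega$ range over the open convex set $\Omega$ where $W$ is entrywise positive and $A$ and $B$ are positive definite, with no normalization. The log-likelihood is
\[
 f(\omega)=n\sum_{j,k}\log W_{jk}+\frac{nc}2\log|A|+\frac{nr}2\log|B|-\frac12Q(X;A,B),\qquad X=W\circ Z.
\]
As a function of $W_{jk}$, $Q$ is quadratic with leading coefficient $A_{jj}B_{kk}\|z_{jk}\|^2>0$. The matrix $\sum_iX_iBX_i^\tsp$ is positive definite, since a nonzero vector $u$ in its null space would give the null pair $(\spn\{u\},\R c)$ of positive excess. Likewise, $\sum_iX_i^\tsp AX_i$ is positive definite. Hence each of the $q+2$ block updates exists, is unique, and is a continuous map from $\Omega$ to $\Omega$. None decreases $f$, and the rescaling leaves it unchanged.

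\textit{Part (ii), compactness.} Take a sequence with $\ell_n\ge a$, parameterized as in \eqref{eq:ll} with $W\in\cW_+$. Then $F$ is bounded, so $\kappa_0\le Q\le F$ is bounded and $g(W)=Q/F$ is bounded away from zero. Along a subsequence, $W$ converges to some $W^*\in\cW_+$. By Lemma \ref{lem:stable}, $W^*\circ Z$ is stable, so $s=1$ in Lemma \ref{lem:limit}. Along a further subsequence, $A$ and $B$ have positive definite limits. Finally, \eqref{eq:ll} confines $\gamma$ to a compact subset of $(0,\infty)$. Thus a subsequence of the parameters converges in $\Theta$.

\textit{Part (ii), convergence.} The argument follows \citet{absil}. The iterates stay in the compact set $\mathcal K=\{\ell_n\ge\ell_n(\theta^{(0)})\}$. By continuity of the updates, they and all intermediate points stay in a compact convex subset of $\Omega$. On that set, $f$ is uniformly strongly concave in each block, because of the logarithmic terms. Moreover, $\nabla f$ and the rescaling map $\omega\mapsto\theta$ are Lipschitz there.

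Let $\delta_\nu$ be the distance in $\Omega$ from the $\nu$th iterate to the point reached after the next $q+2$ block updates. Each block moves once, so $\delta_\nu^2$ is the sum of the squared lengths of those steps. The partial gradient for each block vanishes just after its update, at a point within $\delta_\nu$ of the $\nu$th iterate. Therefore
\begin{equation}\label{eq:three}
 \delta_\nu^2\lesssim\ell_n(\theta^{(\nu+1)})-\ell_n(\theta^{(\nu)}),\qquad
 \|\nabla\ell_n(\theta^{(\nu)})\|\lesssim\delta_\nu,\qquad
 \|\theta^{(\nu+1)}-\theta^{(\nu)}\|\lesssim\delta_\nu.
\end{equation}
Let $\ell^*=\lim\ell_n(\theta^{(\nu)})$ and $\varepsilon_\nu=\ell^*-\ell_n(\theta^{(\nu)})$. If some $\varepsilon_\nu=0$, then by \eqref{eq:three} the iterates are constant and stationary from then on. Otherwise, cover the compact set $\mathcal K\cap\{\ell_n=\ell^*\}$, which contains all limit points, by finitely many neighborhoods as in (F4). This gives a $\mu\in[1/2,1)$ with $\varepsilon_\nu^\mu\lesssim\delta_\nu$ for large $\nu$. By \eqref{eq:three} and concavity of $\varepsilon\mapsto\varepsilon^{1-\mu}$,
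\[
 \delta_\nu\lesssim\varepsilon_\nu^{-\mu}(\varepsilon_\nu-\varepsilon_{\nu+1})\lesssim\varepsilon_\nu^{1-\mu}-\varepsilon_{\nu+1}^{1-\mu}.
\]
So $\sum_\nu\delta_\nu<\infty$, and the iterates converge to a stationary point $\theta^{(\infty)}\in\mathcal K$, with
\begin{equation}\label{eq:rate}
 \|\theta^{(\nu)}-\theta^{(\infty)}\|\lesssim\varepsilon_\nu^{1-\mu}.
\end{equation}
This proves (ii).
\end{proof}

\subsection{Uniqueness and the linear rate}
The first lemma is a form of Schur's lemma.

\begin{lemma}\label{lem:schur}
Suppose $X$ is stable, $M$ and $M'$ are diagonalizable over $\mathbb R$, and $MX_i=X_iM'$ for all $i$. Then $M=\lambda I_r$ and $M'=\lambda I_c$ for some $\lambda$.
\end{lemma}

\begin{proof}
Let $\lambda$ be an eigenvalue of $M$, $U$ its left eigenspace, and $U'$ the sum of the other left eigenspaces. Let $V'$ be the null space of $M'-\lambda I_c$ and $V$ the sum of the other right eigenspaces of $M'$. Both $(U,V)$ and $(U',V')$ are null. Their excesses sum to zero, so by semistability both are zero. Since $U\ne\{0\}$, stability gives $U=\R r$, and hence $V=\{0\}$.
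\end{proof}

In this subsection, identify $Z$ with the $q\times m$ matrix whose columns are the $\vecop(Z_i)$, and write $K=K(\theta)=\Sigma^{-1}$, $A=C_1^{-1}$, and $B=C_2^{-1}$. Then
\[
 \ell_n(\theta;Z)=\tfrac n2\log|K|-\tfrac12\langle Z,KZ\rangle.
\]
Fix a cell $(j,k)$. Let $\mathcal R$ and $\mathcal S$ be the subspaces of $\R q$ of vectors supported on row $j$ and on column $k$, respectively. Define
\[
 x=x(\theta)=\frac{d_{jk}}{A_{jj}}D\vecop(e_je_k^\tsp C_2),\qquad\text{so that}\qquad Kx=\frac{d_{jk}}{A_{jj}}D^{-1}\vecop(Ae_je_k^\tsp).
\]
Thus $x\in\mathcal R$, with $(j,k)$ entry $\sigma_{jk}(\theta)$ as in \eqref{eq:sigma}, and $Kx\in\mathcal S$, with $(j,k)$ entry one. The row and the column share only that cell, so for any $\theta$ and $\tilde\theta$,
\begin{equation}\label{eq:pair}
 x(\tilde\theta)^\tsp K(\theta)x(\theta)=\sigma_{jk}(\tilde\theta).
\end{equation}
Let $\partial$ be any directional derivative in $\theta$. Then $\partial x\in\mathcal R$ and $(\partial K)x+K\partial x=\partial(Kx)\in\mathcal S$. Consequently, at every $\theta$,
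\begin{equation}\label{eq:tangent}
 x^\tsp(\partial K)Zh=-(\partial x)^\tsp KZh\qquad\text{for all }h\in\R m\text{ with }Zh\perp\mathcal S.
\end{equation}

\begin{lemma}\label{lem:hess}
Suppose $m\ge r+c$ and that $\theta(Z)$ is a stationary point of $\ell_n(\cdot\,;Z)$ depending smoothly on $Z$ in an open set. Let $G(Z)=K\{\theta(Z)\}Z$. At each $Z$, the derivative $G'$ is a self-adjoint operator, and there is a unit vector $h$ with $Zh\perp\mathcal S$ and $G(Z)h\perp\mathcal R$. For every such $h$, $G'[xh^\tsp]=Kxh^\tsp$.
\end{lemma}

\begin{proof}
By stationarity, $-G$ is the gradient of $Z\mapsto\ell_n\{\theta(Z);Z\}$, so $G'$ is self-adjoint. The conditions on $h$ say $Zh\perp\mathcal S+K\mathcal R$. Both summands contain $Kx\ne0$, so the sum has dimension at most $r+c-1<m$, and $h$ exists.

For any $\zeta\in\R{q\times m}$, $G'[\zeta]=K\zeta+(\partial K)Z$, where $\partial$ is in the direction $\theta'[\zeta]$. The right-hand side of \eqref{eq:tangent} vanishes since $\partial x\in\mathcal R$. Thus $\langle G'[xh^\tsp],\zeta\rangle=\langle xh^\tsp,G'[\zeta]\rangle=\langle Kxh^\tsp,\zeta\rangle$.
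\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
\textit{Distinct values.} The gradient of $\ell_n$ is rational in $(\theta,Z)$. At a stationary point $\langle Z,KZ\rangle=nq$, as is seen by scaling $D$. So two stationary points have equal likelihood if and only if they have equal $|K|$, which is a semialgebraic condition. Suppose two distinct stationary points have equal likelihood for a set of $Z$ of positive measure. By (F3), on some open set there are smooth families $\theta(Z)\neq\tilde\theta(Z)$ of such points. Differentiating their common value shows that they have the same function $G$.

Fix a $Z$ in that set for which the conclusion of Lemma \ref{lem:stable} holds. For each cell, Lemma \ref{lem:hess} applies to both families with the same $h$. Together with \eqref{eq:pair}, it gives
\[
 \sigma_{jk}(\tilde\theta)=\langle\tilde xh^\tsp,G'[xh^\tsp]\rangle=\langle xh^\tsp,G'[\tilde xh^\tsp]\rangle=\sigma_{jk}(\theta).
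\]
By \eqref{eq:sigma}, $\tilde d_{jk}/d_{jk}$ depends only on $j$. Hence $\tilde K=D^{-1}(\tilde B\otimes\bar A)D^{-1}$ for a positive definite $\bar A$. Define the stable tuple $X$ by $\vecop(X_i)=D^{-1}\vecop(Z_i)$. The equality $KZ=\tilde KZ$ says $\bar A^{-1}AX_i=X_i\tilde BB^{-1}$ for all $i$. The product of a positive definite and a symmetric matrix is diagonalizable over $\mathbb R$, so Lemma \ref{lem:schur} gives $A=\lambda\bar A$ and $\tilde B=\lambda B$. Thus $K=\tilde K$, a contradiction.

\textit{Nonsingular Hessians.} Suppose there is a stationary point with singular Hessian for a set of $Z$ of positive measure. By (F3), on some open set there are smooth families of stationary points $\theta(Z)$ and unit null vectors $\delta(Z)$ of their Hessians. Use dots for derivatives in the direction $\delta$. Differentiate $\nabla_\theta\ell_n\{\theta(Z);Z\}=0$ with respect to $Z$ and take the inner product with $\delta$. This gives $\dot KZ=0$ throughout the open set.

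Let $\theta_t(Z)=\theta(Z)+t\delta(Z)$, and define $K_t$, $x_t$, and $G_t(Z)=K_tZ$ accordingly. The $t$-derivative of $G_t$ at $t=0$ vanishes identically in $Z$. So at a fixed $Z$, again chosen as in Lemma \ref{lem:stable}, $G_t=G+O(t^2)$ and $G_t'=G'+O(t^2)$. With $h$ from Lemma \ref{lem:hess}, that lemma and \eqref{eq:pair} give
\[
 \langle x_th^\tsp,G_t'[xh^\tsp]\rangle=x_t^\tsp Kx+O(t^2)=\sigma_{jk}(\theta_t)+O(t^2).
\]
On the other hand, the product rule and \eqref{eq:tangent} at $\theta_t$ give
\[
 \langle x_th^\tsp,G_t'[xh^\tsp]\rangle=x_t^\tsp K_tx-(\partial x_t)^\tsp G_th=\sigma_{jk}(\theta)+O(t^2).
\]
Here $\partial$ is in the direction $\theta_t'[xh^\tsp]$, and the last step uses \eqref{eq:pair}, that $\partial x_t\in\mathcal R$ is bounded, and that $Gh\perp\mathcal R$.

Thus $\dot\sigma_{jk}=0$ for every cell, so $\dot d_{jk}/d_{jk}$ depends only on $j$. Hence $\dot K=D^{-1}(\dot B\otimes A+B\otimes\bar A)D^{-1}$ for a symmetric $\bar A$. Now $\dot KZ=0$ says $A^{-1}\bar AX_i=-X_i\dot BB^{-1}$. By Lemma \ref{lem:schur}, $\bar A=\lambda A$ and $\dot B=-\lambda B$, so $\dot K=0$. Since $\theta$ is a smooth function of $K$, this implies $\delta=0$, a contradiction.

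\textit{Conclusion.} Almost surely, the stationary points are isolated. They form a semialgebraic set, so they are finite in number. A maximizer exists by (ii), and it is unique because the stationary values are distinct. Near $\theta^{(\infty)}$, nonsingularity of the Hessian gives $|\ell_n(\theta)-\ell^*|\lesssim\|\theta-\theta^{(\infty)}\|^2\lesssim\|\nabla\ell_n(\theta)\|^2$. Then \eqref{eq:three} gives $\varepsilon_\nu\lesssim\varepsilon_\nu-\varepsilon_{\nu+1}$. So $\varepsilon_\nu$ decreases geometrically, and \eqref{eq:rate} gives the rate.
\end{proof}

\subsection{Sharpness}
The cases where the likelihood is bounded but has no maximizer rest on the following criterion.

\begin{lemma}\label{lem:nomle}
Suppose a tuple $Z^*$, with last matrix $N=Z_m^*$, satisfies the following.
\begin{enumerate}
\item[(a)] $Z^*$ is uniformly semistable, and $N$ has rank one and no zero entries.
\item[(b)] For every $W\in\cW_+$, each tight pair $(U,V)$ of $W\circ Z^*$ has $\min(\dim U^\perp,\dim V^\perp)=1$, and no two of its tight pairs $(U,V)$ and $(U',V')$ have $V\subsetneq V'$.
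\item[(c)] $Z^*$ has exactly one tight pair $(U,V)$ with $\Pi_UN=0$ and $N\Pi_V=0$.
\item[(d)] For that pair, the only tuple $\Lambda$ with $\Lambda_i=\Pi_U\Lambda_i\Pi_V$ for all $i$, $\sum_i\Lambda_i\circ Z_i^*=0$, and $\sum_i\Lambda_i^\tsp Z_i^*=0$ is $\Lambda=0$.
\end{enumerate}
Then $\ell_n$ has no maximizer for all $Z$ in some nonempty open set.
\end{lemma}

\begin{proof}
Suppose instead that a maximizer exists for a dense set of $Z$. For a tuple $X$, let $X[T]$ be $X$ with its last matrix multiplied by $T$. Let $(U,V)$ be as in (c), let $\rho=\dim(U)/r$, and let $\phi=\inf Q(Z^*[0];A,B)$, over positive definite $A$ and $B$ of determinant one.

\textit{Step 1: an upper bound.} Any such $A$ and $B$ can be written as sums $A_1+A_2$ and $B_1+B_2$ of positive semidefinite matrices of complementary ranks, where $A_1$ has range $U$ and $B_2$ has range $V$. For example, take $A_1=A^{1/2}\Pi_{A^{-1/2}U}A^{1/2}$. For $t>0$, the matrices
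\begin{equation}\label{eq:path}
 A(t)=t^{1-\rho}A_1+t^{-\rho}A_2,\qquad B(t)=t^{\rho-1}B_1+t^\rho B_2
\end{equation}
have determinant one. For any tuple, with $Q_{ll'}=Q(\cdot\,;A_l,B_{l'})$,
\begin{equation}\label{eq:four}
 Q\{\cdot\,;A(t),B(t)\}=Q_{11}+Q_{22}+tQ_{12}+t^{-1}Q_{21}.
\end{equation}
For $Z^*[T]$, $Q_{12}=0$ and $N$ contributes only to $Q_{21}$. Letting $t\to\infty$ shows $\inf_{A,B}Q(Z^*[T];A,B)\le\phi$ for every $T$.

By continuity and density, for each positive integer $T$ there is then a $Z^T$ within $1/T$ of $Z^*$ such that, for the data $Z^T[T]$, $F$ attains its minimum and the minimum is below $\phi+1/T$. Let $(W,A,B)$ be a minimizer with $W\in\cW_+$, and let $X=W\circ Z^T$; dependence on $T$ is suppressed. Then
\begin{equation}\label{eq:QT}
 Q(X;A,B)\le Q_T:=Q(X[T];A,B)\le g(W)(\phi+1/T)\le\phi+1/T.
\end{equation}
All limits below are along subsequences, as $T\to\infty$.

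\textit{Step 2: the limit of the minimizers.} Let $W\to W^*\in\cW$. By (a), Lemma \ref{lem:limit} applies to $X\to W^*\circ Z^*$. Its first claim and \eqref{eq:QT} show that $g(W)$ is bounded away from zero, so $W^*\in\cW_+$. Since $\tr(AX_mBX_m^\tsp)\le Q_T/T^2\to0$, the expansion \eqref{eq:spectral} gives
\[
 u_j^\tsp(W^*\circ N)v_k=0\qquad\text{for }j\in I_l,\ k\in J_{l'},\ l\le l'.
\]
As $W^*\circ N\ne0$, this forces $s\ge2$, and then (b) forces $s=2$. The display says that the columns of $W^*\circ N$ are in $U_1^\perp$ and its rows are in $V_1^\perp$, so it has rank one by (b). By (a), $W^*$ has rank one too, and the only such member of $\cW$ is $\one\one^\tsp$. Thus $X\to Z^*$, and $(U_1,V_1)=(U,V)$ by (c).

Set $t=\alpha_1/\alpha_r$, which tends to infinity. Since $|A|=1$, the eigenvalues of $A$ in its two blocks have orders $t^{1-\rho}$ and $t^{-\rho}$, and those of $B$ have the reciprocal orders. Splitting the spectral decompositions therefore writes $A=A(t)$ and $B=B(t)$ in the form \eqref{eq:path}, with new matrices $A_l$ and $B_l$ whose nonzero eigenvalues are of order one and which satisfy $|A_1+A_2|=|B_1+B_2|=1$. The matrices $A_1$, $A_2$, $B_1$, and $B_2$ have limits with ranges $U$, $U^\perp$, $V^\perp$, and $V$, respectively.

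Apply \eqref{eq:four} to $Z^*[0]$ and these limits. Then $Q_{12}=0$, and letting the path parameter tend to infinity gives $Q_{11}+Q_{22}\ge\phi$. By continuity of those two terms, $\liminf Q(X[0];A,B)\ge\phi$. Comparison with \eqref{eq:QT} gives
\begin{equation}\label{eq:small}
 T^2\tr(AX_mBX_m^\tsp)\to0.
\end{equation}

\textit{Step 3: the likelihood equations.} Put $\tau_i=1$ for $i<m$ and $\tau_m=T^2$, and define
\[
 G_i=\tau_iAX_iB,\qquad\Lambda_i=\tau_i\,tA_1X_iB_2.
\]
The point $(W,A,B)$ minimizes $F$ among all entrywise positive $W$, not only those in $\cW_+$. The first-order conditions in $W$ and $B$ are
\begin{equation}\label{eq:foc}
 \sum_iG_i\circ X_i=(Q_T/q)\one\one^\tsp,\qquad\sum_iG_i^\tsp X_i=(Q_T/c)I_c.
\end{equation}
Optimality along the path \eqref{eq:path} gives $t^2Q_{12}=Q_{21}$ in \eqref{eq:four}, now applied to $X[T]$. Since $\tau_i\ge1$ and $X_m\to N=\Pi_{U^\perp}N\Pi_{V^\perp}\neq0$,
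\[
 T^2\lesssim Q_{21}=t^2Q_{12}\lesssim\sum_i\tau_it^2\|A_1X_iB_2\|^2\le\|\Lambda\|^2.
\]
Next, $G_i-\Lambda_i=\tau_i(A_1X_iB_1+A_2X_iB_2+t^{-1}A_2X_iB_1)$. As $t\ge1$, it follows that $\|G_i-\Lambda_i\|^2\lesssim\tau_i^2\tr(AX_iBX_i^\tsp)$. This is $O(1)$ for $i<m$ by \eqref{eq:QT}, and $o(T^2)$ for $i=m$ by \eqref{eq:small}. Hence $\|G-\Lambda\|/\|\Lambda\|\to0$.

Divide \eqref{eq:foc} by $\|\Lambda\|\to\infty$. A limit of $\Lambda/\|\Lambda\|$ has norm one and satisfies the equations in (d), a contradiction.
\end{proof}

\begin{lemma}\label{lem:designs}
A tuple satisfying (a)--(d) of Lemma \ref{lem:nomle} exists if $r=c$ and $m\in\{r,r+1\}$, and if $(r,c,m)=(2,4,4)$.
\end{lemma}

\begin{proof}
\textit{Case 1: $r=c\ne4$.} Index rows and columns by the integers modulo $r$, and let $Pe_k=e_{k+1}$. Put $P_1=I_r$ and $P_2=P$. If $r\ge5$, put $P_3=P^3R$, where the permutation matrix $R$ interchanges $e_0$ and $e_1$ and fixes the other basis vectors. Since $P_3$ shifts each index by $2$, $3$, or $4$, these matrices have disjoint supports. The remaining cells form a regular bipartite graph, so by Hall's marriage theorem the list extends to permutation matrices $P_1,\dots,P_r$ with sum $\one\one^\tsp$. Let
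\[
 Z^*=(P_1,\dots,P_{m-1},\eta\one^\tsp),\qquad\eta=\one-re_0.
\]
Condition (a) follows from Lemma \ref{lem:latin}(a).

Condition (b) is automatic for $r=2$, so suppose $r=3$ or $r\ge5$. The group generated by $P_1,\dots,P_{m-1}$ is transitive on indices and on unordered pairs of indices: it contains $P$ if $r=3$, and it is the full symmetric group if $r\ge5$. Fix $W\in\cW_+$ and let $X=W\circ Z^*[0]$. Tight pairs of $W\circ Z^*$ are tight for $X$. Now $X=W'\circ Z^L$, where $L$ is the Latin rectangle of $Z^*$ and $W'=W\circ\sum_{i<m}P_i$. A multiple of $\sum_{i<m}P_i$ is in $\cW$, so after scaling rows and columns by (F1), $W'\in\cW$ and \eqref{eq:balance} holds.

Thus, if $(U,V)$ is tight for $X$, so is $(U^\perp,V^\perp)$. Counting dimensions gives $X_iV=U^\perp$ and $X_iV^\perp=U$ for $i<m$. It follows that $\Pi_V$ commutes with the group generated by the matrices $X_1^{-1}X_i$, $i<m$. Each member of that group maps $e_k$ to $b_ke_{\pi(k)}$, for some permutation $\pi$ and $b_k>0$, and a matrix $M$ commuting with it satisfies
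\[
 b_kM_{\pi(j)\pi(k)}=b_jM_{jk}.
\]
By transitivity, a symmetric $M$ commuting with the group has constant diagonal, is determined by $M_{00}$ and $M_{01}$, and has all off-diagonal entries of the same sign as $M_{01}$. Such matrices therefore form the span of $I_r$ and $\Pi_V$, whose only nontrivial projections are $\Pi_V$ and $\Pi_{V^\perp}$. So $(U,V)$ and $(U^\perp,V^\perp)$ are the only tight pairs. One of the two projections is entrywise positive, and it has rank one because its largest eigenvalue is simple, by Perron's theorem. This proves (b).

Each $Z_i^*$ has constant column sums and $\one^\tsp\eta=0$, so $(\spn\{\one\},\one^\perp)$ has the properties in (c). Any pair with those properties has $V\subseteq\one^\perp$, hence $V=\one^\perp$ by (b), and $U=V^\perp$ because $Z_1^*=I_r$. This proves (c).

For (d), write $\Lambda_i=\one\lambda_i^\tsp$ with $\one^\tsp\lambda_i=0$, and let $\xi=\lambda_m$. The equation $\sum_i\Lambda_i\circ Z_i^*=0$ says
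\begin{equation}\label{eq:cols}
 \sum_{i<m}\lambda_{ik}Z_i^*e_k+\xi_k\eta=0\qquad\text{for every }k.
\end{equation}
If $m=r$, the vectors $Z_1^*e_k,\dots,Z_{m-1}^*e_k,\eta$ are linearly independent: by the Latin property, they form a triangular matrix with nonzero diagonal after the rows are reordered. So $\Lambda=0$. If $m=r+1$, then \eqref{eq:cols} gives $\lambda_i=-\xi\circ(P_i^\tsp\eta)$ for $i\le r$, and hence $0=\one^\tsp\lambda_i=r(P_i\xi)_0$. Every entry of $\xi$ appears in this way, so $\xi=0$ and $\Lambda=0$.

\textit{Case 2: $r=c=4$.} With $P$ and $\eta$ as before, let $(\epsilon_0,\dots,\epsilon_3)=(1,1,-1,-1)$ and $M=(P^2-P)\diag(\epsilon_0,\dots,\epsilon_3)$. Take $Z^*=(I_4,P,M,\eta\one^\tsp)$ if $m=4$, and $Z^*=(I_4,P,M,P^3,\eta\one^\tsp)$ if $m=5$. Again, (a) follows from Lemma \ref{lem:latin}(a).

For (b), scale the rows and columns of $X=W\circ Z^*$ so that $X_1=I_4$ and $X_2$ is a positive multiple of $P$. Then $X_3e_k=\epsilon_k(a_ke_{k+2}-b_ke_{k+1})$ with $a_k,b_k>0$. A tight pair has $U=V^\perp$, with $V$ invariant under $P$ and $X_3$. With $y=(1,-1,1,-1)^\tsp$, the nontrivial real invariant subspaces of $P$ are $\spn\{\one\}$, $\spn\{y\}$, $\spn\{\one,y\}$, and their orthogonal complements. If $V$ is neither $\spn\{\one\}$ nor $\one^\perp$, then $X_3y$ or $X_3^\tsp y$ is in $\spn\{\one,y\}$, and so has equal entries in positions $0$ and $2$. This is impossible, since
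\[
 (X_3y)_0=-a_2-b_3<0<a_0+b_1=(X_3y)_2
\]
and
\[
 (X_3^\tsp y)_2=-a_2-b_2<0<a_0+b_0=(X_3^\tsp y)_0.
\]
Thus (b) holds. Condition (c), and (d) for $m=4$, follow as in Case 1. For $m=5$, rows $k$, $k+3$, and $k+2$ of \eqref{eq:cols} give
\[
 \lambda_{1k}=-\eta_k\xi_k,\qquad\lambda_{4k}=-\eta_{k+3}\xi_k,\qquad\lambda_{3k}=-\epsilon_k\eta_{k+2}\xi_k.
\]
Summing each over $k$, and using $\one^\tsp\xi=0$, gives in turn $\xi_0=0$, $\xi_1=0$, and $\xi_2=0$. So $\xi=0$, and then $\Lambda=0$ by \eqref{eq:cols}.

\textit{Case 3: $(r,c,m)=(2,4,4)$.} Take
\begin{align*}
 Z_1^*&=\begin{pmatrix}1&0&0&0\\0&0&1&0\end{pmatrix},&
 Z_2^*&=\begin{pmatrix}0&1&0&0\\0&0&0&1\end{pmatrix},\\
 Z_3^*&=\begin{pmatrix}0&1&1&0\\0&-1&-1&0\end{pmatrix},&
 Z_4^*&=\begin{pmatrix}1&1&1&1\\-1&-1&-1&-1\end{pmatrix}.
\end{align*}
The first nonzero positions form the Latin rectangle with rows $(1,2,3,4)$ and $(4,3,1,2)$, which gives (a). Every tight pair has dimensions $(1,2)$, which gives (b). In (c), $\Pi_UN=0$ forces $U=\spn\{\one\}$, which forces $V=\{(a,b,-a,-b)^\tsp:a,b\in\mathbb R\}$, and this pair has the required properties.

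For (d), write $\Lambda_i=\one\lambda_i^\tsp$ with $\lambda_i\in V$. The equation $\sum_i\Lambda_i^\tsp Z_i^*=0$ reads $\lambda_1(1,0,1,0)+\lambda_2(0,1,0,1)=0$, so $\lambda_1=\lambda_2=0$. The other equation then reads $\lambda_3\circ(0,1,1,0)^\tsp+\lambda_4=0$. The first and last entries of $\lambda_4\in V$ vanish, so $\lambda_4=0$. Then the middle entries of $\lambda_3\in V$ vanish, so $\lambda_3=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Boundedness and existence are unaffected by transposing the data, so assume $r\le c$.

\textit{Part (i).} Suppose $m<c$. Consider the nonempty open set of $Z$ for which, in every row $j$, the origin is interior to the convex hull of $z_{j1},\dots,z_{j,m+1}\in\R m$. For such $Z$ there is an entrywise positive $W$ with $\sum_{k\le m+1}W_{jk}z_{jk}=0$ for all $j$. That is, $(W\circ Z_i)v=0$ for all $i$, where $v=e_1+\dots+e_{m+1}$. The precision matrices
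\[
 \diag(\vecop W)\{(I_c+tvv^\tsp)\otimes I_r\}\diag(\vecop W),\qquad t>0,
\]
are in the model. Along them, $\tr(\Sigma^{-1}S_n)$ is constant and $|\Sigma^{-1}|\to\infty$ as $t\to\infty$. So $\ell_n$ is unbounded.

\textit{Part (ii).} If $m<m_*$, then either $m<c$ or $(r,c,m)$ is one of the cases in Lemma \ref{lem:designs}. By part (i) and Lemma \ref{lem:nomle}, there is a nonempty open set of $Z$ for which $\ell_n$ has no maximizer. Fix such a $Z$. By (F3), the stationary points form finitely many connected smooth manifolds, possibly none, and $\ell_n$ is constant on each. Each of these finitely many values is below $\sup\ell_n$, since the supremum is not attained. The set where $\ell_n$ exceeds all of them is therefore open and nonempty. Started there, Algorithm \ref{alg} either reaches an update that does not exist or, since it never decreases $\ell_n$, has no stationary limit point.
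\end{proof}

\end{appendices}
\end{document}
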